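# Corrupted observations and the number of pilot stages in plug-in bandwidth selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chacón and Tenreiro proposed to choose the number of pilot stages of the plug-in bandwidth by cross-validation. We determine how far their guarantees extend when $m=o(n)$ of the $n$ observations are replaced by arbitrary values. For smooth densities, Gaussian-based pilot kernels and a robust scale estimate, the selector with a fixed number $\ell\ge1$ of stages remains consistent if and only if $m=o(n^{\kappa_\ell})$. The exponents are explicit and decrease to $1/2$; for the Gaussian pilot they begin $9/14,\ 17/27$. Under a mild condition on the kernel, cross-validation among $1,\dots,L$ stages has the worst of these thresholds. No rule for choosing among these stages keeps the rates of Chacón and Tenreiro unless $m=O(\sqrt n)$. We also find, up to constants and for every $m$, the minimax relative error of arbitrary selectors over large Hölder–Zygmund balls of densities on $[0,1]$ of any smoothness $\beta>2$. It is attained without knowledge of $m$, and it is of order $n^{-1/2}+m/n$ when $\beta\ge17/4$.

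**Keywords:** Bandwidth selection, contamination, minimax lower bound, plug-in rule, ties.

**AMS Subject Classification (2020):** Primary 62G07, Secondary 62G35, 62C20.

## 1. Introduction

In this paper we find how many corrupted observations the multistage bandwidth selectors of Chacón and Tenreiro (2008) can withstand, and how well any selector can do in their presence.

Let $X=(X_1,\dots,X_n)$ be a sample from a distribution $P$ with density $f$. The kernel estimator of $f$ is $f_{nh}(x)=n^{-1}\sum_iK_h(x-X_i)$, where $K_h(x)=K(x/h)/h$ and $K$ is a bounded symmetric density with finite variance. Write $R(u)=\int u^2$, $\mu_p(u)=\int x^pu(x)dx$, $\psi_r=\int f^{(r)}f$ and $\mathrm{ISE}(h)=R(f_{nh}-f)$. The asymptotically optimal bandwidth is
$$h_*=\{c_0/(n\psi_4)\}^{1/5},\qquad c_0=R(K)/\mu_2(K)^2 .$$
A selector $\hat h$ is called consistent if $\hat h/h_*\to1$ in probability.

The plug-in method estimates $\psi_4$ through a chain of pilot estimates (Sheather and Jones, 1991; Park and Marron, 1992). Fix an even $\nu\ge2$, let $\phi$ be the standard normal density, and let $G=\sum_{s<\nu/2}(-1)^s\phi^{(2s)}/(2^ss!)$ be the kernel of order $\nu$ of Wand and Schucany (1990). Put
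$$d_j=5+j\nu,\qquad \theta_j=|\psi_{d_j-1}|,\qquad b_j=|G^{(d_j-1)}(0)|,\qquad c_{j+1}=\nu!\,b_j/|\mu_\nu(G)| .$$
The $\ell$-stage selector starts from $\hat\theta_\ell=\theta_\ell^{\rm N}\hat\sigma^{-d_\ell}$, where $\hat\sigma$ is a scale estimate and $\theta^{\rm N}_\ell$ is the value of $\theta_\ell$ at $f=\phi$. It then computes, for decreasing $j$,
$$g_j=\Big(\frac{c_j}{n\hat\theta_j}\Big)^{1/d_j},\qquad \hat\theta_{j-1}=\Big|\frac1{n^2}\sum_{i,k}G_{g_j}^{(d_{j-1}-1)}(X_i-X_k)\Big|,\tag{1}$$
and returns $\hat h_\ell=g_0$. Its rates of convergence were obtained by Tenreiro (2003).

Chacón and Tenreiro (2008) select $\ell$, up to a fixed maximum $L$, by cross-validation. Their Theorem 2 says that the selected stage asymptotically has the smallest ISE among the candidates. Their Theorem 3 says that, when $\ell$ is selected in $\{1,\dots,L\}$ and each $\theta_\ell$ is at least its normal reference value, the relative error of the bandwidth is $O_P(n^{-\alpha})$, where
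$$\alpha=\min\{\nu/(5+\nu),\,1/2\}.$$

Both results concern a clean sample. We call a random vector $Y$ an *$m$-corruption* of $X$ if it differs from $X$ in at most $m$ coordinates. The positions and the new values may depend on all of $X$. The simplest example is the *tied sample*
$$Y^z=(z,\dots,z,X_{m+1},\dots,X_n),$$
which arises when missing values are filled in with a constant $z$. From now on all selectors and density estimates are computed from $Y$, while $h_*$ and the ISE refer to the true density $f$.

It is known that ordinary cross-validation degenerates once the number of tied pairs exceeds a multiple of $n$ (Silverman, 1986, Section 3.4.3; see also Chiu, 1991, and Żychaluk and Patil, 2008). For clean samples, the best rates for estimating $\psi_4$ and the optimal bandwidth go back to Bickel and Ritov (1988) and Hall and Marron (1991). Under contamination, Liu and Gao (2019) treat pointwise estimation of $f$, and general lower bounds follow from the total variation modulus of continuity (Donoho and Liu, 1988; Chen, Gao and Ren, 2018). The work closest to our minimax result is that of Acharya, Sun and Zhang (2021) on testing discrete distributions from corrupted samples. They obtain lower bounds from couplings in Hamming distance, and find an intermediate regime analogous to the one in Section 4; see also Canonne *et al.* (2022). We know of no earlier determination of the corruption thresholds of plug-in selectors, or of the minimax rate of bandwidth selection under corruption.

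Section 2 treats a fixed number of stages and Section 3 a data-based one. Section 4 gives matching lower and upper bounds for arbitrary selectors. The proofs are collected in Section 5.

## 2. Behaviour of multistage plug-in selectors under corruption

In this section and the next, $L\ge1$ is fixed, $m=m_n=o(n)$, and we assume the following.

* (A1) The density $f$ has bounded derivatives of orders $0,\dots,4+L\nu$.
* (A2) For every sequence of $m$-corruptions, $\hat\sigma\asymp_P1$.

Here $U_n\asymp_Pu_n$ means that $U_n/u_n$ is positive with probability tending to one and $\log(U_n/u_n)=O_P(1)$. Condition (A1) is the smoothness assumption of Chacón and Tenreiro. Condition (A2) holds for the interquartile range. Our statements about $Y^z$ use (A2) only for $Y^z$, so they also cover the sample standard deviation when $f$ has finite variance.

Define
$$S_\ell=\sum_{j=0}^{\ell-1}\frac1{d_j},\qquad \kappa_\ell=\frac12+\frac{1/5-1/d_\ell}{2S_\ell},$$
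and, with $\bar m=\max(m,\sqrt n)$,
$$\rho_\ell=\frac{\bar m}{n}+\Big(\frac{\bar m}{n^{\kappa_1}}\Big)^2+\Big(\frac{\bar m}{n^{\kappa_\ell}}\Big)^{10S_\ell}.$$
The number $2\kappa_\ell-1$ is the average of $\nu/d_{j+1}$ over $0\le j<\ell$ with weights $1/d_j$. Hence $\kappa_\ell$ is strictly decreasing. Moreover $\kappa_\ell-1/2\sim\nu/(10\log\ell)$ as $\ell\to\infty$.

**Theorem 1.** *Assume (A1) and (A2), and let $1\le\ell\le L$.*

a) *For every sequence of $m$-corruptions, $(h_*/\hat h_\ell)^5-1=O_P(\rho_\ell)$.*

b) *Let $m/\sqrt n\to\infty$. For the tied sample $Y^z$, with any fixed $z$,*
$$\hat h_\ell^{-5}=(1+o_P(1))\,(h_*^{-5}+t_\ell^{-5}),\qquad t_\ell=\hat\sigma\Big(\frac{c_\ell}{n\theta_\ell^{\rm N}}\Big)^{1/d_\ell}\prod_{j=0}^{\ell-1}\Big(\frac{c_j\,n}{b_j\,m^2}\Big)^{1/d_j}.$$

c) *There are points $z$ with $f^{(4)}(z)>\psi_4$. If $m/\sqrt n\to\infty$, then for any such point the tied sample gives $(h_*/\hat h_\ell)^5-1\asymp_P\rho_\ell$.*

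*In particular, $\hat h_\ell$ is consistent under all $m$-corruptions if and only if $m=o(n^{\kappa_\ell})$.*

| | $\ell=1$ | $\ell=2$ | $\ell=3$ | $\ell=5$ | $\ell=10$ |
|---|---|---|---|---|---|
| $\nu=2$ | 0.643 | 0.630 | 0.620 | 0.607 | 0.590 |
| $\nu=4$ | 0.722 | 0.698 | 0.682 | 0.662 | 0.637 |
| $\nu=6$ | 0.773 | 0.743 | 0.724 | 0.700 | 0.672 |

TABLE 1. *The critical exponents $\kappa_\ell$.*

Thus, when $m/\sqrt n\to\infty$, an adversary who sees the whole sample can do no more harm, in order of magnitude, than a block of ties. The ties first take over the estimate of the highest functional. This shrinks the next pilot bandwidth, which in turn gives the ties more weight. Far beyond the threshold, the selected bandwidth depends to first order only on $n$, $m$ and the reference scale $\hat\sigma$.

The exponents in Table 1 are close to each other, but the damage beyond the threshold grows at quite different speeds. For $\nu=2$ and $m\sim n^{0.9}$, the ratio $h_*/\hat h_\ell$ is of order about $n^{0.185}$ with two stages and $n^{0.364}$ with five.

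## 3. Data-based choice of the number of stages under corruption

One might hope that a data-based choice would retreat to fewer stages when the longer chains break down. The choice of Chacón and Tenreiro is $\hat\ell=\operatorname{argmin}_{\ell\in\mathcal L}\mathrm{CV}(\hat h_\ell)$, where $\mathcal L$ is $\{0,\dots,L\}$ or $\{1,\dots,L\}$ and
$$\mathrm{CV}(h)=R(f_{nh})-\frac2{n(n-1)}\sum_{i\ne k}K_h(Y_i-Y_k).$$
Write $\varphi_\mu$ for the Fourier transform of a function or measure $\mu$. We use the following condition.

* (A3) The kernel $K$ is continuous, $R(K)<2K(0)$, and $(1+t^2)\varphi_K(t)$ is bounded.

It holds for the Gaussian and Epanechnikov kernels, and for every compactly supported $C^2$ kernel that is maximal at the origin. The next result shows that ties turn the minimum in the optimality theorem of Chacón and Tenreiro into a maximum.

**Theorem 2.** *Assume (A1)–(A3), let $m/\sqrt n\to\infty$, and consider the tied sample $Y^z$. For either choice of $\mathcal L$,*
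$$\frac{\mathrm{ISE}(\hat h_{\hat\ell})}{\max_{\ell\in\mathcal L}\mathrm{ISE}(\hat h_\ell)}\xrightarrow{P}1 .$$
*If $\mathcal L=\{1,\dots,L\}$, then $\hat h_{\hat\ell}/\hat h_L\to1$ in probability. If $\mathcal L=\{0,\dots,L\}$, then*
$$\frac{\mathrm{ISE}(\hat h_{\hat\ell})}{\min_{\ell\in\mathcal L}\mathrm{ISE}(\hat h_\ell)}\asymp_P1+\Big(\frac m{n^{\kappa_L}}\Big)^{2S_L}.$$

We can now say how far their rate theorem extends, whatever rule is used to choose the stage.

**Theorem 3.** *Assume (A1) and (A2), and let $\tilde\ell$ be any measurable rule with values in $\{1,\dots,L\}$.*

a) *The bound $\hat h_{\tilde\ell}/h_*-1=O_P(n^{-\alpha})$ holds under all $m$-corruptions if and only if $m=O(\sqrt n)$.*

b) *For $\hat h_{\tilde\ell}$ to be consistent under all $m$-corruptions, $m=o(n^{\kappa_L})$ is sufficient and $m=o(n^{\kappa_1})$ is necessary.*

c) *If (A3) holds and $\tilde\ell$ is the cross-validation rule, then $m=o(n^{\kappa_L})$ is also necessary.*

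Cross-validation therefore has the lowest threshold that any rule can have. Note that part a) needs no comparison between $\theta_\ell$ and its normal reference value.

## 4. Comparison with the best possible selector

We now ask how much of this fragility is unavoidable. For $\beta>2$, let $\mathcal H_\beta(M)$ be the set of continuous densities on $\mathbb R$ that vanish outside $[0,1]$ and satisfy
$$\|f\|_\infty+\sup_{x\in\mathbb R,\,t>0}t^{-\beta}|\Delta_t^{\lfloor\beta\rfloor+1}f(x)|\le M,$$
where $\Delta_tf(x)=f(x+t)-f(x)$. For non-integer $\beta$ this norm is equivalent to the usual Hölder norm. Put $\varepsilon=\bar m/n=\max(m/n,n^{-1/2})$ and
$$r_\beta(n,m)=\omega_\beta(\varepsilon)+\Big(\frac{\varepsilon}{\sqrt n}\Big)^{\frac{4(\beta-2)}{4\beta+1}},\qquad \omega_\beta(\varepsilon)=\begin{cases}\varepsilon^{2(\beta-2)/\beta},&\beta<4,\\ \varepsilon\log(2/\varepsilon),&\beta=4,\\ \varepsilon,&\beta>4.\end{cases}$$

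**Theorem 4.** *Let $\beta>2$ and let $M$ be large enough, depending on $\beta$. There are constants $c,C>0$ such that the following holds for all $n\ge2$ and $0\le m\le n$. The suprema are over $f\in\mathcal H_\beta(M)$ and all $m$-corruptions $Y$.*

a) *Every selector $\hat h$ satisfies*
$$\sup\mathrm P\big\{|\hat h(Y)/h_*-1|\ge c\,r_\beta(n,m)\big\}\ge1/4 .$$

b) *There is a selector $\tilde h$, depending on $\beta$ and $M$ but not on $m$, such that for all $t>0$*
$$\sup\mathrm P\big\{|\tilde h(Y)/h_*-1|>t\,r_\beta(n,m)\big\}\le C/t .$$

For $m\le\sqrt n$ this is the clean rate of Bickel and Ritov (1988). For $\beta\ge17/4$ it is of order $n^{-1/2}+m/n$. So the limit $m=O(\sqrt n)$ in Theorem 3a) is unavoidable when $\nu\ge6$, where the rate at stake is $n^{-1/2}$, but not when $\nu\le4$.

As an example, take $\nu=2$, $m\sim n^{9/14}$ and a density in $\mathcal H_6(M)$ satisfying (A1). Every rule in Theorem 3 can then be made inconsistent. The selector $\tilde h$ still converges at the rate $n^{-5/14}$, which is that of the two-stage plug-in selector on clean data.

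For $2<\beta<4$ there are three regimes, separated by $m=\sqrt n$ and $m=n^{(\beta+1)/(2\beta+1)}$. Strictly inside the middle one, the error is of larger order than the clean rate and $\omega_\beta(m/n)$ added together.

## 5. Proofs

Throughout, $A=n\varepsilon^2\ge1$, and $C$ denotes a constant that may change from line to line. Put $S_0=0$ and $y_j=n^{1/d_j}A^{S_j}$. Then $y_0=n^{1/5}$ and
$$y_j/y_0=(\bar m/n^{\kappa_j})^{2S_j},\qquad j\ge1.\tag{2}$$

**Lemma 1.** *We have $\max_{1\le j\le\ell}y_j=\max(y_1,y_\ell)$. If $0<j<\ell$, then $y_j=o(y_0+y_\ell)$.*

*Proof of Lemma 1:* The ratio $y_{i+1}/y_i$ equals $(An^{-\nu/d_{i+1}})^{1/d_i}$, and $An^{-\nu/d_{i+1}}$ increases with $i$. So once the sequence starts to increase it continues to do so, which gives the first claim.

For the second, fix $a\in(\nu/d_{j+1},\nu/d_j)$. If $A\le n^a$, each ratio with $i<j$ is at most a fixed negative power of $n$. If $A>n^a$, each ratio with $j\le i<\ell$ is at least a fixed positive power of $n$. □

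*Proof of Theorem 1:* Fix $j<L$ and let $r=d_j-1$. For a finite signed measure $\mu$ define
$$\|\mu\|_{j,g}^2=(-1)^{r/2}\iint G_g^{(r)}(x-y)\,\mu(dx)\mu(dy)=\frac1{2\pi}\int t^r\varphi_G(gt)|\varphi_\mu(t)|^2dt .$$
The function $\varphi_G(t)=e^{-t^2/2}\sum_{s<\nu/2}(t^2/2)^s/s!$ is positive and decreasing in $|t|$. Hence this is a Hilbert norm that decreases in $g$, the property behind Lemma 1 of Chacón and Tenreiro (2008). A point mass has $\|\delta_x\|_{j,g}^2=b_jg^{-d_j}$. If $P_Y$ is the empirical measure of $Y$, then $\hat\theta_j=\|P_Y\|^2_{j,g_{j+1}}$ for $j<\ell$.

The inner product of $P$ and $\mu$ is $(-1)^{r/2}\int G_g*f^{(r)}d\mu$. By (A1) and Taylor's formula, $\|G_g*f^{(r)}-f^{(r)}\|_\infty\le Cg^\nu$. Therefore $0<\|P\|_{j,g}^2\le\theta_j$ and, with $D=P_Y-P$,
$$\|P_Y\|_{j,g}^2=\theta_j+2(-1)^{r/2}\int f^{(r)}dD+\|D\|_{j,g}^2+O(g^\nu).\tag{3}$$
The constant in the last term is not random, so (3) applies to random $g$. Since $f^{(r)}$ is bounded, the integral is $O_P(\varepsilon)=o_P(1)$.

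For nonrandom $g$ we have $\mathbb E\|P_X-P\|^2_{j,g}\le b_j/(ng^{d_j})$. Suppose that $g$ is random and $1/g=O_P(x)$ for a nonrandom sequence $x$. Monotonicity in $g$ then gives
$$\|P_X-P\|_{j,g}^2=O_P(x^{d_j}/n).\tag{4}$$
The triangle inequality gives $\|P_Y-P_X\|_{j,g}^2\le4(m/n)^2b_jg^{-d_j}$. Hence
$$\|D\|_{j,g}^2=O_P(\varepsilon^2x^{d_j}).\tag{5}$$

*Part a).* Let $x_j=A^{-S_j}\max_{j\le i\le\ell}y_i$. Equivalently, $x_\ell=n^{1/d_\ell}$ and $x_j^{d_j}=\max(n,Ax_{j+1}^{d_j})$. We claim that
$$g_j=O_P(n^{-1/d_j}),\qquad 1/g_j=O_P(x_j),\qquad 0\le j\le\ell .$$
For $j=\ell$ this is (A2). If it holds for $j+1$, then (3) and (5) give
$$\theta_j-o_P(1)\le\hat\theta_j=O_P(1+\varepsilon^2x_{j+1}^{d_j}),$$
and (1) gives the claim for $j$.

Applying (3) and (5) with $j=0$, we get
$$\hat\theta_0-\theta_0=O_P(\varepsilon+\varepsilon^2x_1^5+n^{-\nu/d_1}).$$
By Lemma 1, $\varepsilon^2x_1^5=\{\max(y_1,y_\ell)/y_0\}^5$. Also $n^{-\nu/d_1}=A^{-1}(y_1/y_0)^5$. Since $(h_*/\hat h_\ell)^5=\hat\theta_0/\theta_0$, part a) follows from (2).

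*Part b).* Now $A\to\infty$, and $\varepsilon=m/n$ for large $n$. We have
$$D=\varepsilon\delta_z-\varepsilon P+N,\qquad N=n^{-1}\sum_{i>m}(\delta_{X_i}-P),\tag{6}$$
and (4) holds for $N$ by the same argument. If $1/g\asymp_Px\to\infty$, the norms of $\varepsilon P$ and $N$ are negligible compared with that of $\varepsilon\delta_z$. Hence
$$\|D\|^2_{j,g}=(1+o_P(1))\,\varepsilon^2b_jg^{-d_j}.\tag{7}$$
By (1), (3), (7) and downward induction, $1/g_j\asymp_Px_j$ and
$$g_j^{-d_j}=(1+o_P(1))\,\big(n\theta_j+Ab_jg_{j+1}^{-d_j}\big)/c_j,\qquad 0\le j<\ell.\tag{8}$$
The ratio of the first summand in (8) to the second is $\asymp_P(y_j/\max_{j<i\le\ell}y_i)^{d_j}$. Also $1/t_\ell\asymp_Py_\ell$.

Passing to subsequences, we may assume that either $y_\ell=o(y_0)$ or $y_0=O(y_\ell)$. In the first case, Lemma 1 shows that the second summand is negligible for $j=0$. As $t_\ell^{-5}$ is also negligible compared with $h_*^{-5}$, the formula holds. In the second case, Lemma 1 shows that the first summand is negligible for $0<j<\ell$, so that
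$$g_j=(1+o_P(1))\{c_j/(Ab_j)\}^{1/d_j}g_{j+1}.$$
Multiplying these relations and using (8) with $j=0$ gives the formula.

*Part c).* Suppose that $f^{(4)}\le\psi_4$ everywhere. Since $\int f^{(4)}f=\psi_4$, we then have $f^{(4)}=\psi_4>0$ on $\{f>0\}$. On a component $(a,b)$ of this set $f$ is a quartic, so the component is bounded. Both endpoints are double zeros, and therefore $f(x)=\psi_4(x-a)^2(x-b)^2/24$ on it. Then $f''(b)>0$, so another component begins at $b$. Because $f\in C^4$, it carries the same quartic. That quartic has no zero beyond $b$, a contradiction.

Now let $f^{(4)}(z)>\psi_4$. By (3), (6) and (7),
$$\hat\theta_0-\theta_0=2\varepsilon\{f^{(4)}(z)-\psi_4\}+(1+o_P(1))\,\varepsilon^2b_0g_1^{-5}+O_P(n^{-1/2}+n^{-\nu/d_1}).$$
The first two terms are positive and of exact orders $\varepsilon$ and $\varepsilon^2x_1^5$, so their sum is $\asymp_P\rho_\ell$. The remainder is $O_P(A^{-1/2}\rho_\ell)$. This proves c).

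Finally, $\rho_\ell\to0$ when $m=o(n^{\kappa_\ell})$, because $1/2<\kappa_\ell\le\kappa_1$. Otherwise $m/n^{\kappa_\ell}$ is bounded away from zero along a subsequence, and c) applied along it rules out consistency. □

*Proof of Theorem 2:* Let $h=\hat h_\ell$ for some $0\le\ell\le L$. By Theorem 1b), or by (A2) when $\ell=0$,
$$1/h\asymp_Py_0+y_\ell.\tag{9}$$
In particular, $h^4$ and $1/(nh)$ are both $o_P(\varepsilon^2/h)$.

Consider the norm $|\mu|_h^2=\int|\varphi_\mu(t)|^2(1+h^2t^2)^{-1}dt$, which decreases in $h$. We have $|\delta_z|_h^2=\pi/h$ and $|P|_h^2\le2\pi R(f)$. The argument for (4) gives $|N|_h^2=O_P(1/(nh))$. If $V$ is $K$ or $K*K$, then (A3), Fourier inversion and the Cauchy–Schwarz inequality give
$$\Big|\iint V_h(x-y)\mu(dx)\mu'(dy)\Big|\le C|\mu|_h|\mu'|_h .$$
So (6) yields
$$\iint V_h(x-y)D(dx)D(dy)=\{V(0)+o_P(1)\}\,\varepsilon^2/h.\tag{10}$$

Let $W=K*K-2K$. As $K$ is bounded,
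$$\mathrm{CV}(h)=\iint W_h(x-y)P_Y(dx)P_Y(dy)+O(1/(nh)).$$
Applying twice the inequality $\|K_h*u-u\|_\infty\le\mu_2(K)h^2\|u''\|_\infty/2$ gives $\|W_h*f+f\|_\infty\le Ch^4$. Substituting $P_Y=P+D$ and using (10), we obtain
$$\mathrm{CV}(h)=-R(f)-2\int f\,dD-\{2K(0)-R(K)+o_P(1)\}\,\varepsilon^2/h .$$
Similarly, $f_{nh}-f=K_h*D+(K_h*f-f)$, and $R(K_h*f-f)\le Ch^4\psi_4$. Hence
$$\mathrm{ISE}(h)=\{R(K)+o_P(1)\}\,\varepsilon^2/h .$$

The first two terms of $\mathrm{CV}(h)$ do not depend on $h$, and $\mathcal L$ is finite. It follows that $\hat h_{\hat\ell}=(1+o_P(1))\min_{\mathcal L}\hat h_\ell$, which gives the first assertion.

By Lemma 1, $t_\ell^{-5}=o_P(h_*^{-5}+t_L^{-5})$ for $0<\ell<L$. With Theorem 1b), this gives the second assertion. The ratio in the third is $(1+o_P(1))\max_{\mathcal L}\hat h_\ell/\min_{\mathcal L}\hat h_\ell$. By (9) and Lemma 1 it is $\asymp_P1+y_L/y_0$, and (2) completes the proof. □

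*Proof of Theorem 3:* If $m=O(\sqrt n)$, then $\rho_\ell=O(n^{-\alpha})$ for every $\ell$. If $m=o(n^{\kappa_L})$, then $\rho_\ell\to0$ for every $\ell\le L$. There are finitely many candidates, so both sufficiency claims follow from Theorem 1a).

For necessity, take $Y^z$ with $f^{(4)}(z)>\psi_4$ and apply Theorem 1c) to all $\ell\le L$ at once. Along a subsequence on which $m/\sqrt n\to\infty$, we have
$$n^\alpha\rho_\ell\ge n^\alpha(A^{1/2}n^{-1/2}+An^{-\nu/d_1})\to\infty .$$
Along a subsequence on which $m/n^{\kappa_1}$ is bounded away from zero, so is every $\rho_\ell$. This proves a) and b).

If $m/n^{\kappa_L}$ is bounded away from zero along a subsequence, then $\hat h_L$ is inconsistent along it, while $\hat h_{\hat\ell}/\hat h_L\to1$ by Theorem 2. This proves c). □

For Theorem 4 we use two standard inequalities. Let $\mathrm{KL}$ denote Kullback–Leibler divergence, and let $H(X,X')$ be the number of coordinates in which $X$ and $X'$ differ.

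* **Marton's inequality** (Marton, 1986; Boucheron, Lugosi and Massart, 2013, Chapter 8). If $\Pi$ is a product law on $\mathbb R^n$ and $Q$ is any law on $\mathbb R^n$, there is a coupling of $X\sim\Pi$ and $X'\sim Q$ with $\mathbb EH(X,X')\le\{n\,\mathrm{KL}(Q\|\Pi)/2\}^{1/2}$.
* **The mean central limit theorem** (Goldstein, 2010), in the following form. Let $\bar\xi$ be the mean of $n$ independent, identically distributed variables bounded in absolute value by $b$. Let $\zeta$ be normal with the same mean and variance as $\bar\xi$. Then $|\mathbb Eu(\bar\xi)-\mathbb Eu(\zeta)|\le2b/n$ for every 1-Lipschitz $u$.

Constants may now depend on $\beta$ and $M$. On $\mathcal H_\beta(M)$ we have $1\le\psi_4\le\Lambda$ for a constant $\Lambda$. The lower bound holds because $1\le\|f\|_\infty\le\|f'\|_\infty\le R(f'')^{1/2}$. Thus differences between values of $\psi_4$ in $[1,\Lambda]$ are comparable to relative differences between the corresponding bandwidths.

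*Proof of Theorem 4a):* Consider a density $f$ and a finite family of densities, all in $\mathcal H_\beta(M)$. Suppose that $\psi_4$ takes the value $\psi_4(f)+\Gamma$ on the whole family, with $\Gamma>0$. Let $Q$ be the law of an $n$-sample from a uniformly chosen member of the family. Call $f$ and the family *confusable* if a sample $X$ from $f$ can be coupled with $X'\sim Q$ so that $\mathrm P\{H(X,X')\le m\}\ge1/2$.

In that case put $Y=X'$ on this event and $Y=X$ elsewhere. Then $Y$ is an $m$-corruption of $X$. On the event, the number $\hat h(Y)=\hat h(X')$ has relative error at least $c\Gamma$ for one of the two values of $h_*$. So an error of this size has probability at least $1/4$, either under $f$ with the corruption $Y$, or under some member of the family with no corruption.

A sufficient condition for confusability is
$$\mathrm{KL}(Q\|f^{\otimes n})\le n\varepsilon^2/2.\tag{11}$$
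Indeed, if $m\le\sqrt n$, then Pinsker's inequality bounds the total variation distance by $1/2$. If $m>\sqrt n$, then Marton's inequality gives $\mathbb EH\le m/2$, and Markov's inequality applies.

Fix a $C^\infty$ density $f_0$ that vanishes outside $[0,1]$ and equals $1$ on $[1/4,3/4]$. Let $M$ be at least twice its norm. We give three constructions. In each, the constant $\eta\in(0,1/2]$ is taken small enough for all the functions to be densities in $\mathcal H_\beta(M)$.

*(i) A smooth perturbation.* Let $v=f_0^{(4)}-\psi_4(f_0)$ and $f_1=f_0(1+\eta\varepsilon v)$. We have $\int f_0v=0$. Also $\int f_0v^2>0$, since $v=-\psi_4(f_0)$ on $[1/4,3/4]$. By convexity of $\psi_4(f)=R(f'')$,
$$\psi_4(f_1)-\psi_4(f_0)\ge2\eta\varepsilon\int f_0v^2 .$$
The divergence in (11) is at most $n\eta^2\varepsilon^2\int f_0v^2$. For small $\eta$ we thus obtain a confusable pair with $\Gamma\ge c\varepsilon$.

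*(ii) Many small perturbations.* We use the mixture familiar from Bickel and Ritov (1988). Take a nonzero $u\in C_c^\infty(0,1)$ with $\int u=0$ and $|u|\le1$. For an integer $q\ge1$ and $\xi\in\{-1,1\}^q$, put $a=\eta q^{-\beta}$ and
$$f_\xi(x)=f_0(x)+a\sum_{i=1}^q\xi_i\,u\big(2q(x-\tfrac14)-i+1\big).$$
The differences of order $\lfloor\beta\rfloor+1$ of the perturbation are bounded by $Ca\min\{1,(qt)^{\lfloor\beta\rfloor+1}\}\le C\eta t^\beta$, as membership of the class requires. For every $\xi$,
$$\psi_4(f_\xi)-\psi_4(f_0)=8\eta^2R(u'')\,q^{-2(\beta-2)}.$$

Convexity of the divergence gives $\mathrm{KL}(Q\|f_0^{\otimes n})\le na^2$. Let $\xi,\xi'$ be independent and uniform. The bound $\mathrm{KL}\le\log(1+\chi^2)$ also gives
$$\mathrm{KL}(Q\|f_0^{\otimes n})\le\log\mathbb E\Big(1+\frac{a^2R(u)}{2q}\sum_i\xi_i\xi_i'\Big)^n\le q\log\cosh\frac{na^2}{2q}\le\frac{n^2a^4}q .$$
The divergence is therefore at most $\eta^2n\min(q^{-2\beta},nq^{-4\beta-1})$. So (11) holds for
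$$q=\Big\lceil\min\big\{\varepsilon^{-1/\beta},(\sqrt n/\varepsilon)^{2/(4\beta+1)}\big\}\Big\rceil .$$
The minimum is at least 1, so this choice gives
$$\Gamma\ge c\max\big\{\varepsilon^{2(\beta-2)/\beta},(\varepsilon/\sqrt n)^{4(\beta-2)/(4\beta+1)}\big\}.$$
Constructions (i) and (ii) prove the claim for $\beta\ne4$.

*(iii) The logarithm for $\beta=4$.* If $m\le\sqrt n$, then $\omega_4(\varepsilon)\le Cn^{-8/17}$ and (ii) suffices. If $\varepsilon$ exceeds a fixed constant, then (i) suffices. So let $\varepsilon=m/n$ be small, and let $J$ be the least integer with $2^{-5J}\le\varepsilon$.

Take $u\in C_c^\infty(-1/4,1/4)$ with $\int u=0$ and $u^{(4)}=1$ on $[-1/8,1/8]$. Take also a $C^\infty$ density $p$ supported in $[-1/8,1/8]$. With $\lambda=\eta2^{-5J}$, put
$$f_1(x)=f_0(x)+\eta\sum_{j=0}^J2^{-4j}u\big(2^j(x-\tfrac12)\big),\qquad f_2(x)=(1-\lambda)f_1(x)+\lambda2^Jp\big(2^J(x-\tfrac12)\big).$$
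Both lie in $\mathcal H_4(M)$, because $\sum_j2^{-4j}\min\{1,(2^jt)^5\}\le Ct^4$. Their total variation distance is at most $\lambda\le\varepsilon/2$. Coupling coordinate by coordinate gives $\mathbb EH\le m/2$, so they are confusable.

On the support of the bump added in $f_2$ we have $f_1^{(4)}=\eta(J+1)$. By convexity,
$$\psi_4(f_2)-\psi_4(f_1)\ge2\lambda\{\eta(J+1)-\Lambda\}\ge c\,\varepsilon\log(2/\varepsilon)$$
for small $\varepsilon$. Together with (ii), this proves the claim. □

*Proof of Theorem 4b):* Take an orthonormal basis $(w_{jk})_{j\ge0}$ of compactly supported wavelets of regularity greater than $\beta$, with the scaling functions included in level $0$. At level $j$ keep the at most $C2^j$ functions whose supports meet $[0,1]$. Put $v_{jk}=w_{jk}''$ and $a_{jk}=\int f''w_{jk}=\mathbb Ev_{jk}(X_1)$, so that $\psi_4=\sum a_{jk}^2$.

The wavelet characterization of Hölder–Zygmund spaces (Meyer, 1992) and the bounded overlap of the supports give a constant $C_1$ such that, for all real $(\lambda_k)$,
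$$|a_{jk}|\le p_j:=C_12^{-j(\beta-3/2)},\qquad\sup_x\sum_k|v_{jk}(x)|\le C_12^{5j/2},\tag{12}$$
$$\mathbb E\Big(\sum_k|\lambda_kv_{jk}(X_1)|\Big)^2\le C_1^22^{4j}\sum_k\lambda_k^2.\tag{13}$$

Let $n'=\lfloor n/2\rfloor$ and $s_j=C_12^{2j}/\sqrt{n'}$. Fix $J\ge0$ with $2^J\le n^{2/9}$, and put $\tau_j=p_j+2^{J-j}s_j$. Let $U_{jk}$ and $U'_{jk}$ be the means of $v_{jk}$ over the first and the second $n'$ observations, each projected onto $[-\tau_j,\tau_j]$. Define
$$T_J=\sum_{j\le J}\sum_kU_{jk}U'_{jk},\qquad B_J=2^{-2J(\beta-2)},\qquad V_J=\varepsilon\Big\{\sum_{j\le J}2^{j(4-\beta)}+\frac{2^{9J/2}}{\sqrt n}\Big\}.$$
We bound in turn the effect of the corruption, the bias and the variance.

*Corruption.* The projection is 1-Lipschitz, so (12) gives
$$|T_J(Y)-T_J(X)|\le C\frac mn\sum_{j\le J}2^{5j/2}\tau_j\le CV_J.\tag{14}$$

*Bias.* Let $\zeta$ be standard normal, let $\pi_j=\mathrm P(|\zeta|\ge2^{J-j})$, and let $0\le s\le s_j$. The expected projection of $a+s\zeta$ onto $[-\tau_j,\tau_j]$ is an odd function of $a$. For $|a|\le p_j$ its derivative lies in $[1-\pi_j,1]$. By the mean central limit theorem, on the clean sample,
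$$\mathbb EU_{jk}=\gamma_{jk}a_{jk}+O(2^{5j/2}/n),\qquad 1-\pi_j\le\gamma_{jk}\le1 .$$
The two halves of $X$ are independent, and the levels $j>J$ contribute at most $CB_J$ to $\psi_4$. Therefore
$$|\mathbb ET_J(X)-\psi_4|\le CB_J+C\sum_{j\le J}\Big(\pi_jB_j+\frac{2^{j(5-\beta)}}n+\frac{2^{6j}}{n^2}\Big)\le C_2B_J+CV_J.\tag{15}$$
In the last step, $\sum_j\pi_jB_j\le CB_J$ by the decay of the normal tail, and the other two sums are at most $C2^{9J/2}/n\le CV_J$.

*Variance.* Let $e_j$ and $\Sigma_j$ be the mean and covariance matrix of the vector $(U_{jk})_k$ on the clean sample. The Efron–Stein inequality and (13) give $\mathrm{Var}(\sum_k\lambda_kU_{jk})\le2s_j^2\sum_k\lambda_k^2$. So $\Sigma_j$ has operator norm at most $2s_j^2$. The coordinates of $e_j$ are at most $p_j+s_j$ in absolute value. Hence
$$\mathrm{Var}\Big(\sum_kU_{jk}U_{jk}'\Big)=2e_j^{\top}\Sigma_je_j+\operatorname{tr}\Sigma_j^2\le C2^js_j^2(p_j+s_j)^2 .$$
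Summing the standard deviations over $j$ and using $\varepsilon\ge n^{-1/2}$, we get
$$\mathbb E|T_J(X)-\mathbb ET_J(X)|\le CV_J.\tag{16}$$

*Choice of the level.* Let $I_J$ be the closed interval with centre $T_J(Y)$ and radius $(C_2+1)B_J$. Its definition does not involve $m$. By (14)–(16) and Markov's inequality, $\mathrm P(\psi_4\notin I_J)\le CV_J/B_J$.

We now intersect these intervals, as in Goldenshluger and Nemirovski (1997); Jain, Orlitsky and Ravindrakumar (2022) use this device for an unknown corruption level. Starting from $[1,\Lambda]$, intersect successively with $I_0,I_1,\dots$, for as long as $2^J\le n^{2/9}$ and the intersection stays nonempty. Let $\tilde\psi$ be the midpoint of the final interval, and put $\tilde h=\{c_0/(n\tilde\psi)\}^{1/5}$.

Write $r=r_\beta(n,m)$ and let $t\ge1$. If $tr>1$, then $|\tilde\psi-\psi_4|\le\Lambda tr$. Otherwise let $J$ be the largest integer with $B_J\ge tr$. Since $B_J\ge(\varepsilon/\sqrt n)^{4(\beta-2)/(4\beta+1)}$, we have
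$$2^J\le(\sqrt n/\varepsilon)^{2/(4\beta+1)}\le n^{2/9},\qquad\varepsilon2^{9J/2}/\sqrt n\le r .$$
Since $B_J\ge\omega_\beta(\varepsilon)$, we also have $\varepsilon\sum_{j\le J}2^{j(4-\beta)}\le C\omega_\beta(\varepsilon)$ in each of the three cases defining $\omega_\beta$. Thus $V_J\le Cr$, and
$$\mathrm P(\psi_4\notin I_i\text{ for some }i\le J)\le CV_J\sum_{i\le J}B_i^{-1}\le C/t .$$
Outside this event, both $\tilde\psi$ and $\psi_4$ lie in $I_J$, so $|\tilde\psi-\psi_4|\le CB_J\le Ctr$. Both also lie in $[1,\Lambda]$, so $|\tilde h/h_*-1|\le Ctr$. Rescaling $t$ and enlarging $C$ gives the claim for all $t>0$. □
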